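# What Is an Initialization Worth? Resets and Gradient Ascent in Caching Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Meta learning for caching resets the cache to a learned configuration before each task and then runs online gradient ascent (OGA). The reset is justified by a regret bound, which does not say how many hits it gains or loses. We ask how far apart the hit counts of two OGA runs can be when they serve the same $T$ requests from different initializations. For a single cache of size $C$ we determine this quantity up to a factor $\log C$, as a function of the horizon, the step size, the library size and the initial distance. With the usual step size and a large library, it matches the regret bound $D^*\sqrt T$ only for short tasks. For long tasks it is $\Theta(C^{1/3}T^{2/3})$, whatever the task similarity $D^*$. A gap of order $T^{2/3}$ per task can arise, in either direction, between the meta algorithm and OGA without resets. At a fixed step size, the gap in a single cache is bounded uniformly in the horizon and the library size. In inelastic bipartite networks it can instead be a constant fraction of all requests, forever.**

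***Index Terms*— Caching, online convex optimization, meta learning, online gradient ascent, sensitivity.**

## I. Introduction

Demand at an edge cache shifts quickly, and a policy that learns from small gradient steps can be slow to follow it. Narasimha, Kalathil and Shakkottai [1] address this by dividing the requests into tasks. Before each task they reset the cache to an average of the configurations that were best for earlier tasks. If these optima lie within distance $D^*$ of each other, the leading term of the task averaged regret is $D^*\sqrt T$.

An operator who is considering such a reset wants to compare two hit counts, one with the reset and one without. Regret bounds each count from below and says nothing about their difference. Indeed, on shifting demand both may be far above the hit count of the best static configuration.

This leads to our question: *on the same requests, how many more hits can one initialization earn than another?* With step size $\eta$, the regret analysis charges about $(D^*)^2/\eta$ for the initialization, which is the cost of loading the missing files once. We show that the true effect can be much larger. Storage that one run spends on the wrong files is spread by the other run over many files, and it can earn hits on them again and again before the two runs meet.

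### A. Main Results

Consider a single cache and two initializations that differ in $k=(D^*)^2/2$ files. Theorem 1 determines the largest possible difference in hits up to a factor $\log C$. For the step size $\eta=D^*/\sqrt T$ of [1] and a large library, there are three regimes.

| Task length | Largest difference in hits |
|---|---|
| $T\le C^2/k$ | $D^*\sqrt T$ |
| $C^2/k\le T\le C^4/k^3$ | $kT/C$ |
| $T\ge C^4/k^3$ | $C^{1/3}T^{2/3}$ |

Once $T\ge C^4\log^6(2k)/k^3$, the last entry is tight up to absolute constants.

Theorem 2 shows that the exponent $2/3$ governs the meta algorithm itself. Its resets can gain order $T^{2/3}$ hits per task, they can lose as many, and they never have a larger effect.

At a fixed step size, single caches and elastic networks eventually forget their initialization. Theorem 3 shows that inelastic networks need not. For every small $\eta$ there is a network, with users of degree at most three, in which two runs keep hit rates at least $1/13$ apart.

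### B. Related Work

OGA was introduced to caching by Paschos et al. [2]. Regret lower bounds and mirror descent variants appear in [3], [4]. The outer loop of [1] follows Khodak et al. [5], who prove that $D^*\sqrt T$ is the optimal order of task averaged regret for general convex losses. They mention the best fixed initialization as an alternative benchmark and set it aside. Optimizing actual performance after adaptation is the idea behind MAML [6].

The closest earlier work is that of Reineke and Grund [7], who ask our question for classical replacement policies. The initial state changes the misses of LRU by at most the cache size, while its effect on FIFO can grow linearly with the trace. Reineke and Salinger [8] perturb the requests instead, and Li et al. [9] measure forgetting by mixing times under random requests. We know of no such analysis for gradient based caching. There, non-expansiveness of the projection gives only a bound linear in $T$.

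Our methods are related to the study of motion reflected in a polyhedron [10], [11] and of products of projections [12]. Those works give stability estimates that are uniform in time, with constants that depend on the polyhedron or the subspaces. We need the explicit dependence on the horizon, and bounds that do not grow with the library. Representing the derivative of a reflected process by a jumping particle, as in Section III-B, is an idea found in [13].

## II. Problem Formulation

*Caching:* Until Section V there is one cache of integer capacity $C$ and a library of $N$ files. Configurations lie in $\mathcal Y=\{y\in[0,1]^N:\sum_n y^n\le C\}$, and we call $y^n$ the *level* of file $n$. All initializations fill the cache. A *whole-file* configuration has all levels in $\{0,1\}$.

*File requests and utility:* A task is a sequence $\mathbf r=(n_1,\dots,n_T)$ of files. Request $t$ earns $y_t^{n_t}$ hits. We write $H_{\mathbf r}(\Phi)=\sum_t y_t^{n_t}$ for the total when $y_1=\Phi$.

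*Cache placement:* OGA sets $y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta e(n_t))$, where $e(n)$ is a unit vector and $0<\eta\le1/4$. Explicitly,

$$x_t=y_t+\eta e(n_t)-\tau_t\mathbf 1,\qquad y_{t+1}^n=\min\{1,\max\{0,x_t^n\}\}.\tag{1}$$

The *price* $\tau_t$ is the smallest nonnegative number for which the new levels sum to $C$. We put $\mu(t,t')=\tau_t+\dots+\tau_{t'-1}$.

*Role of meta learning:* The meta algorithm of [1], with outer step sizes $1/m$, starts task $m$ at the mean $\Phi_m$ of the earlier hindsight optima. These optima can be taken to be whole-file configurations. If their Euclidean diameter is $D^*$, then their convex hull has $\ell_1$ diameter $2k=(D^*)^2$. This motivates the following definition.

**Definition 1:** For an integer $1\le k\le C$, the *value of an initialization* is

$$V=\sup\{H_{\mathbf r}(\Phi)-H_{\mathbf r}(\Phi'):\ \|\Phi-\Phi'\|_1\le 2k,\ |\mathbf r|\le T\}.$$

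Throughout, $c$ denotes a positive absolute constant that may change between lines, and $\log$ has base two. We record two elementary lemmas.

**Lemma 1:**

(a) If $y_t^{n_t}=1$, then $\tau_t=0$ and $y_{t+1}=y_t$. Otherwise $0<\tau_t\le\eta/(C+1)$.

(b) For $t\le t'$ we have $y_{t'}^n\ge(y_t^n-\mu(t,t'))_+$, with equality if $n$ is not requested in slots $t,\dots,t'-1$.

(c) If $\mu(t,t')\le A$, then at most $2C(2A+1)$ files take level $1$ in slots $t,\dots,t'$.

*Proof:* In (a), only the upper bound needs an argument. At every nonnegative price below $\tau_t$, more than $C$ levels would be positive. Hence at least $C$ unrequested files each lose $\tau_t$, while the requested file gains at most $\eta-\tau_t$. Part (b) follows from (1). For (c), group the slots $i$ by $\lfloor2\mu(t,i)\rfloor$. A file that takes level $1$ in a group has level at least $1/2$ at the end of that group. ■

**Lemma 2:** Let $d$ and $\tilde d$ be vectors whose coordinates sum to zero. Suppose each $\tilde d^n$ lies between $0$ and $d^n+s$. If $\omega>0$ and $\omega\ge\max\{\|d\|_\infty,|s|\}$, then

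$$\|\tilde d\|_1\le(1-|s|/\omega)\|d\|_1.$$

*Proof:* By symmetry assume $s\le0$. Then $(\tilde d^n)_+\le(d^n-|s|)_+\le(1-|s|/\omega)(d^n)_+$. The positive parts of a zero-sum vector add up to half its norm. ■

By (1), Lemma 2 applies to the difference $y_t-y'_t$ of two runs, with $s=\tau'_t-\tau_t$ and $\omega=1$. In particular, their $\ell_1$ distance never increases.

## III. The Value of an Initialization in a Single Cache

**Theorem 1:** Let $C\ge4$, $N\ge12C$ and $\eta\le1/300$. Put

$$U=\min\left\{T,\ \ \frac k\eta+\frac{kT}C,\ \ \Big(\frac{kCT}{\eta^2}\Big)^{1/3},\ \ \frac N\eta,\ \ \frac C{\eta^2}\right\}.$$

There are absolute constants $c_1,c_2>0$ such that

$$c_1U\le V\le c_2U\log C.$$

The factor $\log C$ can be dropped when $C\log(2k)\le(kC\eta T)^{1/3}\le\min\{N,C/\eta\}$.

We first prove two upper bounds, which hold for all $C$, $N$ and $\eta\le1/4$, and then a lower bound. Write

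$$X=(kC\eta T)^{1/3},\qquad W=\min\{N,C/\eta\}.$$

### A. Linearization

Start OGA at $\Phi'+\theta(\Phi-\Phi')$ for $\theta\in[0,1]$. Projection onto a polytope is continuous and piecewise affine, so the trajectory is too, as a function of $\theta$. It therefore suffices to bound the slope of $H_{\mathbf r}$ at an interior point of each affine piece.

Fix such a point and let $\delta_t=dy_t/d\theta$. The slope is $\sum_t\delta_t^{n_t}$. The vector $\delta_t$ sums to zero and vanishes outside $F_t=\{n:0<y_t^n<1\}$. If $F_{t+1}$ is nonempty, differentiating (1) gives

$$\delta_{t+1}^n=(\delta_t^n+s_t)\,\mathbb 1[n\in F_{t+1}],\qquad s_t=\frac1{|F_{t+1}|}\sum_{n\notin F_{t+1}}\delta_t^n.\tag{2}$$

Thus $\delta_{t+1}$ is $\delta_t$ restricted to $F_{t+1}$ and centered there. Consequently $|s_t|\le\|\delta_t\|_\infty$, and $\max_n\delta_t^n-\min_n\delta_t^n$ does not increase. Together with Lemma 2, this gives

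$$\|\delta_t\|_\infty\le2,\qquad \|\delta_{t+1}\|_1\le\|\delta_t\|_1\le2k,\qquad \sum_{n\notin F_{t+1}}(\delta_t^n)^2\le\|\delta_t\|_2^2-\|\delta_{t+1}\|_2^2.\tag{3}$$

Requests with $\tau_t=0$ change neither the state nor the slope, so we delete them. If some $F_{t+1}$ is empty, then $\delta$ vanishes from that slot on. We delete the first such request $t$ and all later ones, which changes the slope by at most $2$. We may thus assume that all prices are positive and all sets $F_t$ are nonempty.

A *spell* $\gamma=(n,[a,b])$ is a maximal interval of slots in $\{1,\dots,T+1\}$ during which $n\in F_t$. It is *initial* if $a=1$, and otherwise it *starts from* $y_{a-1}^n\in\{0,1\}$. It is *final* if $b=T+1$, and otherwise it *ends at* $y_{b+1}^n\in\{0,1\}$. We write $\gamma\to0$ or $\gamma\to1$ for the two endings. Note that

$$x_b^n\in[-\tau_b,0]\ \text{ if }\gamma\to0,\qquad x_b^n\in[1,1+\eta]\ \text{ if }\gamma\to1.\tag{4}$$

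### B. Short Tasks

**Proposition 1:** $V\le c\,(k/\eta+kT/C)\log(2C)$.

*Proof:* Cut the task into at most $1+8\eta T/C$ windows, each with at most $C/(4\eta)$ requests. By (3), it suffices to treat one window as a task of its own, with $\delta_1\ne0$, and to prove

$$\eta\sum_t|\delta_t^{n_t}|\le c\|\delta_1\|_1\log(2C).$$

The total price in a window is at most $1/4$. So a file that takes level $1$ stays at or above $3/4$, and there are at most $2C$ such files.

Let $\pi_1^n=|\delta_1^n|/\|\delta_1\|_1$, and let $\pi_t$ follow the linear recursion (2). This is the law of a particle that jumps to a uniform file of $F_{t+1}$ whenever its own file is outside that set. We have $|\delta_t^n|\le\|\delta_1\|_1\pi_t^n$. For $t\ge2$ and $n\in F_t$, write $\pi_t^n=\pi_{t-1}^n+\sigma_t$, where $\sigma_t\ge0$. Put $\sigma_1=0$ and $\pi(\gamma)=\pi_b^n$. Since each $\pi_t$ has mass one, two facts hold.

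(A) If $j$ spells all contain an interval $I$, then $\sum_{t\in I}\sigma_t\le1/j$.

(B) If at most $2C$ spells share a slot, their values $\pi(\gamma)$ sum to at most $\ell:=2+\ln(2C)$.

For (B), the spells carry total mass at most $1$ at the shared slot. By (A), the one with the $j$th latest endpoint gains at most $1/j$ afterwards.

Within a spell, $\eta\mathbb 1[n_t=n]=\tau_t+x_t^n-y_t^n$, and $x_t^n=y_{t+1}^n$ for $t<b$. With $b'=\min\{b,T\}$ and $\pi^n_{a-1}=0$, summation by parts gives

$$\sum_{t=a}^{b'}\pi_t^n(x_t^n-y_t^n)=\sum_{t=a}^{b'}(\pi_t^n-\pi_{t-1}^n)(x_{b'}^n-y_t^n).$$

This is nonpositive if $\gamma\to0$, and at most $\pi(\gamma)$ if $\gamma$ is final. Setting $h(\gamma)=1-\min_{a\le t\le b}y_t^n$, we obtain

$$\eta\sum_t\pi_t^{n_t}\le\frac14+1+\eta\sum_{\gamma\to1}\pi(\gamma)+\sum_{\gamma\to1}\pi(\gamma)h(\gamma).\tag{5}$$

Consider the first sum on the right. After any $\lceil C/2\rceil$ or fewer consecutive requests, at least $C+1$ levels are positive. At least $C/2$ of these files were not among those requests, so they were fractional after each of them. By (A), $\sum_t\sigma_t\le(2/C)(2T/C+1)$. Therefore

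$$\eta\sum_{\gamma\to1}\pi(\gamma)\le\eta\Big(1+2C\sum_t\sigma_t\Big)\le4.$$

In the last sum of (5), initial spells contribute at most $\ell$ by (B). Call a spell *high* if it starts from $1$. Such a spell has $h(\gamma)\le\lambda(\gamma):=\mu(a-1,b)$, and (B) gives

$$\sum_{\gamma\text{ high}}\pi(\gamma)\lambda(\gamma)=\sum_{t\ge2}\tau_{t-1}\sum_{\gamma\ni t,\ \text{high}}\pi(\gamma)\le\ell/4.\tag{6}$$

It remains to bound $\sum\pi(\gamma)$ over the *crossings*, the spells that start from $0$ and end at $1$. Each file has at most one, so there are at most $2C$. The idea is that the space for a crossing must be released by other files, which also hold the particle. Put $\tau_{T+1}=0$ and

$$\Lambda_t=\sum_{\gamma\ni t}\mu(t,b(\gamma)+1)+\sum_{\gamma\ni t,\ \text{high}}\lambda(\gamma).$$

Exchanging sums and using (6) gives $\sum_t\sigma_t\Lambda_t\le(1+\ell)/4$.

For $t<t'$, the loss $(y_t^n-y_{t'}^n)_+$ of a file is at most its contribution to $\Lambda_t+\Lambda_{t'}$. Indeed, suppose the loss is positive. If the file takes level $1$ in $[t,t']$, it is in a high spell at $t'$ and loses at most $\lambda(\gamma)$. Otherwise its spell at $t$ either contains $t'$ or ends at $0$, and it loses at most $\mu(t,b+1)$. A file with a crossing strictly between $t$ and $t'$ gains at least $3/4$. Since gains and losses balance,

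$$\#\{\text{crossings strictly between }t\text{ and }t'\}\le\tfrac43(\Lambda_t+\Lambda_{t'}).\tag{7}$$

Let $t^*$ minimize $\Lambda_t$. Crossings that contain $t^*$ contribute at most $\ell$ by (B). Among those that begin after $t^*$, let $E_t$ count the ones with $b<t$, and let $G_t$ count the ones containing $t$. Their total contribution is $\sum_t\sigma_tG_t$.

By (7), $E_t\le8\Lambda_t/3$. So the slots with $G_t\le3E_t$ contribute at most $2(1+\ell)$. Group the remaining slots by $q\le E_t+G_t<2q$, for $q=1,2,4,\dots$. At least $q$ crossings have begun by the first slot of a group, and fewer than $q/2$ have ended before its last slot. By (A), the $\sigma_t$ in the group sum to at most $2/q$, so the group contributes at most $4$. There are at most $1+\log(2C)$ groups.

Both (A) and (7) are symmetric in time, so the same bound holds for crossings that end before $t^*$. Hence (5) is at most $c\log(2C)$. ■

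### C. Long Tasks

**Proposition 2:** We have

$$\eta V\le c\big(C\log(2k)+X+\eta\sqrt{kT}\big)\qquad\text{and}\qquad \eta V\le c\,W\log(2k).$$

*Proof:* For $\Delta=2k,k,k/2,\dots$, the requests with $\Delta/2<\|\delta_t\|_1\le\Delta$ form an interval, which we call an epoch. Treat one epoch as a task of its own and renumber its slots. Let $\omega=\min\{2,\Delta\}$, which bounds $\|\delta_t\|_\infty$. Lemma 2 gives $|s_t|\le(2\omega/\Delta)(\|\delta_t\|_1-\|\delta_{t+1}\|_1)$. Hence

$$\sum_t|s_t|\le2\omega,\qquad\|\delta_1\|_2^2\le\omega\Delta.$$

Write $\delta(\gamma)=\delta_b^n$. From (2) and (3) we get two bounds for any family of non-final spells.

(I) If at most $L$ of them contain any one slot, then $\sum|\delta(\gamma)|\le\Delta+2L\omega$.

(II) If there are at most $Q$ of them, then $\sum|\delta(\gamma)|\le\sqrt{Q\omega\Delta}$.

Since $\delta_t$ sums to zero, $\eta\delta_t^{n_t}=\langle\delta_t,x_t-y_t\rangle$. By (2),

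$$\langle\delta_t,x_t\rangle=\langle\delta_{t+1},y_{t+1}\rangle-s_t\sum_{n\in F_{t+1}}y_{t+1}^n+\sum_{n\notin F_{t+1}}\delta_t^nx_t^n.$$

Summing over the epoch and using (4),

$$\eta\Big|\sum_t\delta_t^{n_t}\Big|\le2\Delta+2C\omega+2\sum_{\gamma\to1}|\delta(\gamma)|+\sum_{\gamma\to0}\tau_b|\delta(\gamma)|.\tag{8}$$

Call a non-final spell *late* if $\mu(1,b)\ge1$. Spells that are not late contribute at most $\sum_{t:\,\mu(1,t)<1}\tau_t\|\delta_t\|_1\le2\Delta$ to the last sum.

*First bound.* For a late spell ending at $0$, its file has been requested since it last had level $0$, or since the epoch began if it never had. There are therefore at most $T$ such spells. By (II) they contribute at most $\eta\sqrt{\omega\Delta T}$.

Split the spells ending at $1$ according to whether $\mu(a,b+1)\le A$, where $A\ge2$. By Lemma 1(c), at most $5CA$ spells of the first kind contain any one slot. A spell of the second kind contains $(x_b^n-y_a^n+\mu(a,b+1))/\eta\ge A/\eta$ requests for its file, so there are at most $\eta T/A$ of them. By (I) and (II),

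$$\sum_{\gamma\to1}|\delta(\gamma)|\le\Delta+10CA\omega+\sqrt{\omega\Delta\eta T/A}.$$

Choose $A=2+(\Delta\eta T/(\omega C^2))^{1/3}$. Then (8) is at most

$$c\big(\Delta+C\omega+(\omega^2\Delta C\eta T)^{1/3}+\eta\sqrt{\omega\Delta T}\big).$$

Over all epochs, $\sum\omega\le c\log(2k)$. The other terms are bounded by geometric series, since $\omega\le2$. This proves the first bound.

*Second bound.* We claim that $|F_t|\le8C/\eta$ whenever $\mu(1,t)\ge1$. Let $t'$ be the latest slot with $\mu(t',t)\ge\eta/4$, so that $\mu(t',t)\le3\eta/4$. A file requested in slots $t',\dots,t-1$ has level at least $\eta/4$ at $t$. Any other file of $F_t$ had level at least $\eta/4$ at $t'$. Each class has at most $4C/\eta$ members, which proves the claim.

Late spells that share a slot also share one with $\mu(1,t)\ge1$, so they number at most $8C/\eta$. Spells that end at $1$ and are not late involve at most $10C$ files, by Lemma 1(c). Apply (I) to these two families together, with $L=\min\{N,18C/\eta\}$. Then (8) is at most $c(\Delta+W\omega)$, and summing over epochs finishes the proof. ■

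### D. A Matching Request Sequence

The construction keeps the $k$ files that distinguish $\Phi'$ partly cached in both runs. The run from $\Phi$ then has extra space, which is spread over a large pool of files. We raise these files to level $1$ in turn. Each time, the run from $\Phi$ collects extra hits, and most of its extra space returns to the pool.

**Proposition 3:** Let $\Phi,\Phi'$ be whole-file configurations with $\|\Phi-\Phi'\|_1=2k$, where $1\le k\le C/4$. Let $P$ be an integer with $12C\le P\le\min\{N,C/(24\eta)\}$. There is a sequence $\mathbf r$ of at most $21P^3/(kC\eta)$ requests such that

$$H_{\mathbf r}(\Phi)-H_{\mathbf r}(\Phi')\ge\frac P{16\eta}.$$

No file is requested more than $35P^2/(kC\eta)$ times.

*Proof:* Note that $\eta\le1/288$. We request only files from a *pool* of $P$ files that contains both supports. Let $y,y'$ be the runs from $\Phi,\Phi'$, and put

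$$d=y-y',\qquad s_t=\tau_t'-\tau_t,\qquad m^n=\min\{y^n,y'^n\}.$$

Let $Z$ be the $k$ files stored by $\Phi'$ but not by $\Phi$. Call a pool file *low* if $m^n<2\eta$. By Lemma 2, at all times

$$\sum_nm^n=C-\|d\|_1/2\ge C-k\ge3C/4.\tag{9}$$

*Phases.* A phase begins by marking a set $\mathcal B$ of at most $C/2$ files. It requests only files that are low or marked. A mark is removed when a request leaves that file at level $1$ in both runs.

Each run pays total price less than $1$ during a phase. Otherwise every pool file outside $\mathcal B$, requested or not, would have $m^n<3\eta$. This would give $\sum_nm^n\le C/2+3\eta P\le5C/8$, contradicting (9).

Consider a request that removes no mark. In one of the runs the requested file gains $\eta-\tau$, while the other files lose at most $(P-1)\tau$. Hence $\tau_t+\tau_t'\ge\eta/P$, and a phase has at most $2P/\eta+C/2\le3P/\eta$ requests.

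Such a request also raises $y^n+y'^n$ by at least $\eta-\tau_t-\tau_t'$ for the requested file $n$. No request lowers this sum by more than $\tau_t+\tau_t'$. So each file is requested at most $4/\eta+1\le5/\eta$ times in a phase.

*Warm-up.* The first phase has no marks and requests low files until none is left. Neither total price exceeds $1/6$ in this phase. Indeed, at the first slot where one did, the $C-k$ common files would still be unrequested. We would then have $\sum_nm^n<\frac56(C-k)+3\eta P\le C-k$, contradicting (9). Thus at the end of the warm-up every $z\in Z$ has $y'^z\ge5/6$ and $y^z<3\eta$, so $d^z\le-3/4$.

*Main stage.* Scan the pool cyclically, and request the scanned file exactly when it is low or marked. Whenever no marks remain, begin a new phase and continue the scan. A *pass* is a sequence of at most $3P/C$ phases that together mark every pool file outside $Z$ once. Repeat passes, and stop at the first slot $t_2$ at which some $z\in Z$ has $d^z>-1/2$.

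Before $t_2$ we have $\|d\|_1\ge k$. Lemma 2 therefore gives

$$\sum_{t<t_2}|s_t|\le\ln2+\eta\le1.\tag{10}$$

During a pass, each file outside $Z$ has $d^n=0$ at some slot, and $|d^n|$ grows by at most $|s_t|$ per request. If the pass ends before $t_2$, then at its end

$$k/2\le\sum_{n\notin Z}d^n\le P\sum_{t\in\text{pass}}|s_t|.$$

By (10) there are at most $2P/k$ such passes. So the construction stops, after at most $7P^2/(kC)$ phases in all. This gives the stated request counts.

*The hits.* In the main stage every pool file has $m^n\ge\eta$. To see this by induction, note that all prices are at most $\eta/P$ as long as it holds. At its last scan, or at the end of the warm-up, a file either had $m^n\ge2\eta$ or received $\eta$. At most $P$ prices have been charged since then.

No pool file is therefore clipped at $0$, and

$$y_t+\eta e(n_t)=y_{t+1}+\tau_t\mathbf 1_{\rm pool}+(\eta-P\tau_t)e(n_t).$$

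The last coefficient vanishes unless $y_{t+1}^{n_t}=1$. Taking squared norms gives

$$2\eta y_t^{n_t}=\|y_{t+1}\|_2^2-\|y_t\|_2^2+2\eta-2(P-C)\tau_t-(P-1)\tau_t(2\eta-P\tau_t).$$

The same identity holds for $y'$. The last term is $2\eta P$-Lipschitz in $\tau_t\in[0,\eta/P]$, and the squared norms lie in $[0,C]$. Subtracting and using (10), every interval $I$ of requests in the main stage satisfies

$$\eta\sum_{t\in I}d_t^{n_t}\ge(P-C)\sum_{t\in I}s_t-\eta P-C.\tag{11}$$

Let $z$ be a file that causes the stop, and let $t_1<t_2$ be the last slot with $d^z\le-3/4$. The file $z$ is requested only when low, so clipping it at $1$ would leave $d^z\le-1+3\eta$. Hence it is not clipped on $I=[t_1,t_2-1]$, and $d_{t+1}^z=d_t^z+s_t$ there. It follows that $\sum_{t\in I}s_t\ge1/4$, and the right side of (11) is at least $(P-C)/4-C/24-C\ge P/8$.

One of the two prefixes ending just before $t_1$ and just before $t_2$ thus has $|H(\Phi)-H(\Phi')|\ge P/(16\eta)$. A renaming of the files exchanges $\Phi$ and $\Phi'$, so either sign can be obtained. ■

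*Proof of Theorem 1:* Clearly $V\le T$. Propositions 1 and 2 give the upper bound for the second, fourth and fifth terms of $U$. The third term is $X/\eta$, and there are three cases.

- If $X\le C$, then $\min\{\eta T,k\}\le X$ and $k\eta T/C=X^3/C^2\le X$. So one of the first two terms is at most $2X/\eta$.
- If $X\ge W$, one of the last two terms is at most $X/\eta$.
- If $C\le X\le W$, then $U=X/\eta$ and $\eta\sqrt{kT}=X\sqrt{\eta X/C}\le X$. Proposition 2 gives $\eta V\le c(C\log(2k)+X)$.

This proves both upper bounds.

For the lower bound, replacing $k$ by $\min\{k,\lfloor C/4\rfloor\}$ changes $U$ by at most a constant factor. So assume $k\le C/4$, and let $T_0=21(12C)^3/(kC\eta)$. If $T\ge T_0$, apply Proposition 3 with $P=\lfloor\min\{X/21^{1/3},N,C/(24\eta)\}\rfloor$. This gives $V\ge c\min\{X,W\}/\eta$.

If $T<T_0$, cut the sequence for $P=12C$ into at most $2T_0/T$ pieces of length at most $T$. The runs begin each piece within distance $2k$, so averaging gives $V\ge c\,kT/C$. Alternatively, request the $k$ files stored only by $\Phi$, each at most $\lceil1/(2\eta)\rceil$ times. Every request gains at least $1/2$, so $V\ge\frac14\min\{T,k/\eta\}$. Together these give $V\ge cU$. ■

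## IV. Meta Learning With and Without Resets

We now specialize to the step size of [1].

**Corollary 1:** Let $C\ge4$, $(D^*)^2=2k$, $\eta=D^*/\sqrt T\le1/300$ and $N\ge C/\eta$. Up to a factor $O(\log C)$, $V$ is given by the table in Section I-A. If $T\ge C^4\log^6(2k)/k^3$, then

$$V=\Theta(C^{1/3}T^{2/3})$$

with absolute constants.

*Proof:* Here $k/\eta=D^*\sqrt T/2$, $X/\eta=(CT^2/2)^{1/3}$ and $W/\eta\ge T/2$. Also $X\le W$, because $(\eta X)^3=2k^2C\eta^2\le C^3$. The condition on $T$ gives $X\ge C\log(2k)$. Apply Theorem 1. ■

The configurations that the algorithms actually reach can realize this exponent.

**Theorem 2:** Fix $C$ and $1\le k\le C/4$. Let $\eta=\sqrt{2k/T}$ and $N\ge C/\eta$, and let $T\to\infty$, with constants allowed to depend on $C$ and $k$. Compare the meta algorithm with OGA that uses the same step size and is never reset.

(a) On every task of every task sequence, their hits differ by $O(T^{2/3})$.

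(b) There is a task sequence, with unique hindsight optima of diameter $D^*=\sqrt{2k}$, on which the meta algorithm earns $\Omega(T^{2/3})$ more hits per task in the long run.

(c) There is such a sequence on which it earns $\Omega(T^{2/3})$ fewer. It then also loses $\Omega(T^{2/3})$ hits per task against always resetting to one fixed task optimum.

*Proof:* Part (a) is the first bound of Proposition 2 with distance parameter $C$.

For (b) and (c), take whole-file configurations $\Phi,\Phi'$ that differ in $k$ files. We build a task $\mathbf r$ in three parts.

The first part is the sequence of Proposition 3 for $P=\lfloor(kC\eta T/100)^{1/3}\rfloor$, with the desired sign. It has at most $T/4$ requests, asks for each file $o(T)$ times, and creates a gap of order $T^{2/3}$.

The last part consists of rounds, each requesting every file of $\Phi'$ once. Let $\rho$ be the mass outside these files at the start of a round. Some file of $\Phi'$ is at least $\rho/C$ below level $1$, so its request raises it by at least $\min\{\rho/C,\eta/2\}$. At that request, the other $C-1$ files of $\Phi'$ lose at most $\tau_t$ each. The outside files lose either all their mass or at least $\tau_t$ in total.

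Thus a round either makes $\rho$ zero or lowers it by at least $\min\{\rho/C^2,\eta/(2C)\}$. We use $O(\sqrt T)$ rounds, enough to bring every configuration within $\ell_1$ distance $1/T$ of $\Phi'$.

The middle part divides the remaining slots into $C$ nearly equal bursts, one for each file of $\Phi$. This makes $\Phi$ the unique hindsight optimum. In a burst, both runs reach level $1$ within $2/\eta+1$ requests. The last two parts therefore change the gap by only $O(\sqrt T)$.

Let the first task cycle through the files of $\Phi'$, and let every later task be $\mathbf r$. By Lemma 2, $H_{\mathbf r}$ is $T$-Lipschitz in $\ell_1$. Since $\Phi_m\to\Phi$, the hits of the meta algorithm tend to $H_{\mathbf r}(\Phi)$. Without resets, OGA earns within $1$ of $H_{\mathbf r}(\Phi')$ from the third task on. Resetting to the first task's optimum earns exactly $H_{\mathbf r}(\Phi')$. ■

*Remark:* Theorem 2 is consistent with $O(\sqrt T)$ regret for both algorithms. It implies that the better run beats the best static configuration by $\Omega(T^{2/3})$. In (c), all tasks after the first are identical and the meta algorithm learns their optimum, yet that optimum is a poor place to start.

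## V. Elastic and Inelastic Bipartite Networks

Consider the bipartite model of [1] with unit weights. In the elastic setting, each cache runs (1) on the requests of its own users, and the utilities add. The gap between two runs is then a sum of single cache gaps. By Proposition 2 it is bounded uniformly in $T$ and $N$.

In the inelastic setting, a request by user $i$ for file $n$ earns $\min\{1,\sum_{j\in\mathcal J_i}y^{n,j}\}$, where $\mathcal J_i$ is the set of caches adjacent to $i$. The gradient is $1$ at these caches if the sum is below $1$, and $0$ if it is above $1$. This discontinuity can preserve a difference between two runs indefinitely.

**Theorem 3:** Let $\eta\le1/100$ and let $r$ be an integer with $1\le r\le2/(5\eta)$. There is an inelastic network with $r+2$ caches of capacity $1$, two files, and users of degree at most three, with the following property. On some periodic request sequence, the long-run hit rates of OGA from two initializations differ by at least $r\eta/5$. For $r=\lfloor2/(5\eta)\rfloor$ this exceeds $1/13$.

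*Proof:* Name the caches $u,v,1,\dots,r$. User $j$ is connected to $u$, $v$ and $j$. The caches $u$ and $v$ each also have a private user.

Let $p_j$ be the level of file A in cache $j$, so that file B has level $1-p_j$. Put $h=\eta/2$. As long as levels stay inside $(0,1)$, a nonzero gradient for A raises $p$ by $h$ at each adjacent cache, and one for B lowers it by $h$.

Both runs start with level $1/4$ for A at $u$ and $v$. At the other caches they start from

$$p_j=\tfrac12-\tfrac h4-2(j-1)h,\qquad p_j'=\tfrac12+\tfrac h4.$$

Choose an integer $q$ with $1-11h/4<2qh<1-h/4$. One period has four steps.

1. Users $1,\dots,r$ request A, in this order. In the second run each finds total level $1+h/4$, and nothing moves. In the first run each finds $1-h/4$, and its three caches rise by $h$. Afterwards $p_u=p_v=1/4+rh$.
2. Each private user requests A $q$ times. Both runs move equally, and the first earns $rh$ more on every request.
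3. Users $r,\dots,1$ request B, in this order. In the second run their levels of A sum to $1+2qh+h/4<2$. So B is served in full, and nothing moves. In the first run, user $j$ finds $p_u=p_v=1/4+(j+q)h$, and its levels of A sum to $1+2qh+11h/4\in(2,2+5h/2)$. So B falls short by less than $5h/2$, and the three caches drop by $h$.
4. Each private user requests B $q$ times. The runs now agree at $u$ and $v$, and earn the same.

All levels stay inside $(0,1)$, because $rh\le1/5$ and $qh<1/2$. After the four steps, both runs are exactly at their initializations.

The period has $2r+4q\le12/(5h)$ requests. Over it, the first run gains at least $2qrh-11rh/4\ge r(1-11h/2)$. Since $h\le1/200$, the gain per request is at least $2rh/5=r\eta/5$. ■

*Remark:* No request finds a total level of exactly $1$, so the choice of supergradient plays no role. The case $r=1$ shows that three caches already give a gap that grows linearly in $T$ at a fixed step size.

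## VI. Conclusion

We measured an initialization by the hits it earns. In a single cache, the regret analysis of [1] gives the right scale for short tasks, up to a logarithm. For long tasks over a large library the scale is $C^{1/3}T^{2/3}$, and a reset can help or hurt at order $T^{2/3}$. In inelastic networks the effect can be permanent.

These are worst case results for a constant step size, and they do not predict the gap on any particular trace. Two questions remain open. One is whether the factor $\log C$ in Theorem 1 is needed. The other is the exponent for a fixed inelastic network when $\eta$ is of order $1/\sqrt T$.
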